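# A Memory Threshold for Online Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Jiao, Li, Lu, Yang and You showed that warm-started stochastic gradient descent recovers a rank-$r$ state of $n$ qubits at a geometric rate from uniformly random Pauli observables, while storing $O(rd)$ numbers, where $d=2^n$. For approximately low-rank states, their bound has an error floor that depends on the spectral tail. We prove that a floor is forced by the small memory, even when the tail has low rank and the expectation values are exact. For every fixed $\alpha\in(0,1)$ and tails of rank $R$, an algorithm with memory (in bits) and batch size at most $Rd^{1-\alpha}$ needs more than $d^{2-\alpha}$ uniformly random observables to find the dominant rank-$r$ component to accuracy $2^{-\mathrm{poly}(n)}$. With $\widetilde O(Rd)$ bits, $\widetilde O(Rd)$ observables suffice under a spectral gap condition. For $r=1$ and $R$ a small power of $d$, a small polynomial shortage of memory therefore raises the cost from almost linear to almost quadratic in $d$. We also show that the exponent $2$ is optimal in this regime.

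## 1 Introduction

### 1.1 Background

An $n$-qubit state has $d^2$ Pauli expectation values. Compressed sensing shows that $rd\,\mathrm{polylog}(d)$ random ones determine a state of rank $r$ [2, 3]. Cai et al. [1] obtained an online version of this result. Their mini-batch stochastic gradient descent (SGD) keeps a $d\times r$ factor and discards each batch after one update. From a warm start, it reaches error $\epsilon$ after $O(\kappa^2rd\log d\log\frac1\epsilon)$ observables, where $\kappa$ is the condition number. Thus it combines small memory, few observables and logarithmic dependence on $1/\epsilon$.

The last property is lost when the rank is only approximately $r$. Write $\rho_\star=\rho_r+E$, where $\rho_r$ is the best rank-$r$ approximation and $E$ is the spectral tail. Corollary 2 of [1] measures the distance to $\rho_r$, which the factor can represent exactly. Even so, the bound contains a term in $\|E\|_F$ that persists with infinitely many shots.

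If $E$ has rank $R\ll d$, the data do not force such a floor: $\widetilde O((r+R)d)$ exact values determine $\rho_\star$, and hence $\rho_r$. But this solution stores the tail. We ask whether a better online algorithm could converge geometrically to $\rho_r$ without storing the part of the state that it does not output.

Earlier memory lower bounds do not settle this question. Those of Raz [4] concern finite fields, and those of Steinhardt and Duchi [5] concern noisy data. For exact Gaussian measurements in dimension $D$, Sharan, Sidford and Valiant [6] proved that subquadratic memory forces $\Omega(D\log\log\frac1\epsilon)$ samples. A recent preprint [7] raises this to $\Omega(D\log\frac1\epsilon)$. Both bounds are compatible with geometric convergence.

The closest model is the random-query model of Raz and Zhan [8], in which an algorithm receives random coordinates of a fixed input. There, Dinur [9] proved that computing the parity or majority of $D$ bits with $S$ bits of memory takes $\widetilde\Omega(D^2/S)$ queries. Those inputs are unconstrained, whereas the $d^2$ Pauli values of a low-rank state are highly redundant.

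### 1.2 Main Results

The answer is negative. Below, an online algorithm may perform any computation within a round, and only the memory carried between rounds is counted. The notation $\widetilde O$ hides powers of $\log(d/\epsilon)$.

**Theorem 1 (Informal).** *Fix $\alpha\in(0,1/3)$, let $n$ be large, and let $r\le d^{1-3\alpha}$ and $R=\lceil rd^{2\alpha}\rceil$. Consider states of rank at most $r+R$ whose eigenvalues satisfy $\lambda_r^\star\ge\max\{1/d,\,2\lambda^\star_{r+1}\}$. The task is to find $\rho_r$ to accuracy $\epsilon=2^{-n^{C}}$ from exact values of uniformly random Pauli observables, where $C$ is a sufficiently large constant depending on $\alpha$.*

- *With $\widetilde O(rd^{1+2\alpha})$ bits of memory, $\widetilde O(rd^{1+2\alpha})$ observables suffice.*
- *If the memory and batch size are at most $rd^{1+\alpha}$, more than $d^{2-\alpha}$ observables are necessary. This holds even with a warm start and with $\kappa=1$.*
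- *With $\widetilde O(rd)$ bits of memory, $\widetilde O(d^{2+6\alpha})$ observables suffice.*

The first item is standard compressed sensing. The second is our main result, and the third shows that its exponent is optimal as $\alpha\to0$.

**Table 1.** Finding the leading eigenvector ($r=1$) to accuracy $2^{-n^C}$ when the tail has rank $\lceil d^{2\alpha}\rceil$.

| Observables | Memory in bits | Number of observables | Source |
|---|---|---|---|
| uniformly random | $\widetilde O(d^{1+2\alpha})$ | $\widetilde O(d^{1+2\alpha})$ | [3] |
| uniformly random | at most $d^{1+\alpha}$ | more than $d^{2-\alpha}$ | Corollary 1 |
| uniformly random | $\widetilde O(d)$ | $\widetilde O(d^{2+6\alpha})$ | Theorem 3(ii) |
| chosen in advance | $\widetilde O(d)$ | $\widetilde O(d^{1+6\alpha})$ | Theorem 3(iii) |

The tail has $D\approx Rd$ parameters. In the second row, a tradeoff of the form $D^2/S$ would give only $d^{1+3\alpha}$, and a bound of the form $D\log\frac1\epsilon$ would give only $\widetilde O(d^{1+2\alpha})$. The almost quadratic bound also holds when the output is a single fidelity (Corollary 2).

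The lower bounds have three restrictions. They concern uniform sampling, which is the model of [1], and the last row of Table 1 shows that some such assumption is necessary. They count observables, not copies. Finally, they require $\mathrm{poly}(n)$ digits of accuracy, with exponent $C=2^{O(1/\alpha)}$. This rules out every guarantee of the form $d^{2-\Omega(1)}\mathrm{polylog}(1/\epsilon)$ below the memory threshold, but it leaves the case $\epsilon=1/\mathrm{poly}(d)$ open.

### 1.3 Overview of the analysis

**Road map.** Call the vector of all Pauli values the *table* of the state. If independent Gaussian noise were added to the table, a perturbation much smaller than the noise would be undetectable. We show that a random low-rank tail has the same effect on small-memory algorithms, although it moves the table only along a manifold of dimension $O(Rd)$. The main step is a transfer principle: if a signed combination of acceptance probabilities has tiny expectation at every noise level above a threshold, then it has tiny expectation without noise.

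**Key ingredients.** The principle is easy for algorithms that read far fewer than $Rd$ exact values, because so few values have a smooth joint density. We extend it by induction on the number of exact values read.

Cut the computation into blocks. In each block, replace most exact values by noisy ones, and extrapolate in the fraction left exact. On a noisy table this is very accurate, because a subquadratic algorithm is unlikely to see any given label. The squared extrapolation error is itself a signed combination of shorter computations. So the induction hypothesis shows that the error is also small on exact tables. The extrapolated computation reads far fewer exact values, and a second use of the induction hypothesis finishes the step. Memory enters through a sum over the states at the ends of each block.

Several ingredients have precedents. Braverman [10] transferred $L^2$ approximations to distributions with limited independence. Forbes and Kelley [11] combined limited independence with noise for branching programs. The spectral estimate in Lemma 4 is a simple relative of the revealment bound of Schramm and Steif [12], and the extrapolation is Richardson's. Lemma 1 adapts the analysis of Gabor systems in [13]. To our knowledge, the double induction in Lemma 5 is new.

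## 2 Preliminaries

Let $\mathbb W$ be the set of $N=d^2$ Pauli observables, and let $\mathbb W_*=\mathbb W\setminus\{I\}$. Vectors in $\mathbb R^N$ are indexed by $\mathbb W$. The table of a Hermitian matrix $\rho$ is $y(\rho)=(\operatorname{Tr}P\rho)_{P\in\mathbb W}$, and $\|y(\rho)\|_2=\sqrt d\,\|\rho\|_F$. The eigenvalues of $\rho_\star$ are $\lambda_1^\star\ge\lambda_2^\star\ge\cdots$. Logarithms are to base $2$.

The letters $\xi,\xi',\xi''$ denote independent standard Gaussian vectors in $\mathbb R^N$, and $\varphi_v$ is the centered Gaussian density with covariance $vI$. The heat operator is $H_sF(y)=\mathbb E\,F(y+\sqrt s\,\xi)$.

An *online algorithm with $S$ bits, $T$ rounds and batch size $B$* has at most $2^S$ memory states and a fixed initial state. In each round it receives $B$ independent uniform labels $P\in\mathbb W$, together with the exact values $\operatorname{Tr}P\rho_\star$. The law of its next state is an arbitrary Borel function of the round number, the current state and the batch. Its output is a function of the final state. Such an algorithm can simulate finite-shot data, so our lower bounds hold for every number of shots.

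We use three published results.

**Fact 1** ([13, Theorem 1.4 and (2.1)]). Let $\mathcal A=-\mathcal A$ be a set of complex matrices of Frobenius norm at most $1$. Let $\mathcal N(u)$ be its covering numbers in operator norm, and put $\mathcal I=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$. For a vector $\varepsilon$ of independent random signs,
$$\mathbb E\sup_{A\in\mathcal A}\big|\|A\varepsilon\|_2^2-\|A\|_F^2\big|=O(\mathcal I+\mathcal I^2).$$

**Fact 2** ([14, Theorem 5.39]). There is a constant $c_0\in(0,1/100]$ such that, with $d_0=\lfloor c_0d\rfloor$, a random $d\times d_0$ sign matrix has least singular value at least $\sqrt d/2$ with probability $1-o(1)$.

**Fact 3** ([3, Theorem 2.1]). With probability at least $0.9$, a list of $O(Rd\log^6d)$ independent uniform Pauli observables $P_i$ satisfies $\|X\|_F\le2\sqrt d\max_i|\operatorname{Tr}P_iX|$ for all $X\in\mathbb C^{d\times d}$ of rank at most $4R$.

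## 3 The Memory Threshold

### 3.1 A low-rank tail hides small perturbations

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $C_\alpha=2^{O(1/\alpha)}$ such that the following holds for all large $n$ and all $1\le R\le d$. There are a subspace $\mathcal V\subset\mathbb C^d$ of dimension $d_0$ and a random state $\sigma$, of rank at most $R$ and supported on $\mathcal V^\perp$, with this property. Take any online algorithm with*
$$\max\{S,B\}\le Rd^{1-\alpha},\qquad TB\le d^{2-\alpha},\tag{1}$$
*any states $\rho,\rho'$ and any $\tau\in(0,1)$. Then the laws of its final memory state on $(1-\tau)\rho+\tau\sigma$ and on $(1-\tau)\rho'+\tau\sigma$, averaged over $\sigma$, have total variation distance at most*
$$2^{n^{C_\alpha}}\,\frac{\|\rho-\rho'\|_F}{\tau}+2^{-n}.$$

Sections 4.1–4.3 contain the proof.

### 3.2 The error floor

In both corollaries, $\alpha\in(0,1)$ is fixed and $n$ is large. They are proved in Section 4.4.

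**Corollary 1.** *Let $1\le r<d_0$, $1\le R\le d$ and $0<\tau\le\frac1{5r}$. For every algorithm satisfying (1), there is a state $\rho_\star=\rho_r+E$ with*
$$\lambda_1^\star=\dots=\lambda_r^\star=\frac{1-\tau}r,\qquad\operatorname{rank}E\le R,\qquad\operatorname{Tr}E=\tau,$$
*on which the output $\hat\rho$ satisfies*
$$\|\hat\rho-\rho_r\|_F>2^{-n^{C_\alpha}-5}\,\tau\ge2^{-n^{C_\alpha}-5}\,\|E\|_F$$
*with probability at least $3/8$. The state lies within Frobenius distance $\lambda_r^\star/3$ of a positive semidefinite rank-$r$ matrix that is fixed before the algorithm is chosen.*

The last sentence is the warm-start condition of [1]. The corollary holds however small the tail is. By comparison, the contraction rate of [1] for constant $r$, sustained over $d^{2-\alpha}$ observables, would reduce the error by a factor $\exp(-d^{1-\alpha-o(1)})$.

For states of rank $r$, writing down the output already takes about $rd$ numbers. The next result shows that nearly this much memory is needed even to output one number.

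**Corollary 2.** *Let $2\le r\le d$. There is a unit vector $\phi$ with the following property. Every algorithm with $\max\{S,B\}\le(r-1)d^{1-\alpha}$ and $TB\le d^{2-\alpha}$ fails, on some state of rank at most $r$ and with probability at least $3/8$, to estimate $\phi^\dagger\rho_\star\phi$ within $2^{-n^{C_\alpha}-7}$.*

### 3.3 Upper bounds

**Theorem 3.** *Let $r\le R\le d$ and $0<\epsilon<1/2$. Suppose that $\operatorname{rank}\rho_\star\le r+R$ and $\lambda_r^\star\ge\max\{1/d,\,2\lambda_{r+1}^\star\}$. With $B=1$ and exact values, one can find $\rho_r$ to Frobenius error $\epsilon$, with probability at least $0.9$, using any of the following:*

*(i) $\widetilde O(Rd)$ bits and $O(Rd\log^6d)$ uniformly random observables;*

*(ii) $\widetilde O(rd)$ bits and $\widetilde O((R/r)^3d^2)$ uniformly random observables;*

*(iii) $\widetilde O(rd)$ bits and a fixed sequence of $\widetilde O((R/r)^3rd)$ observables.*

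See Section 4.5 for the proof. Theorem 1 follows from Theorem 3 and from Corollary 1 with $\tau=1/(5r)$.

## 4 Proofs

In Sections 4.1–4.3 we fix $\alpha$, take $n$ large, and set
$$k=\lfloor Rd^{1-\alpha/2}\rfloor,\qquad\gamma=d^{-\alpha}.$$
By adding unused memory we may assume $S=\lfloor Rd^{1-\alpha}\rfloor$. Then $S\ge4n$ and $32B\le k\le N/2$.

### 4.1 Construction of the tail

For $c\in\mathbb R^N$ write $M_c=\sum_Pc_PP$.

**Lemma 1.** *There are a subspace $\mathcal V$ of dimension $d_0$ and a matrix $U_0\in\mathbb C^{d\times R}$ with the following properties, where $\Pi$ is the orthogonal projection onto $\mathcal V^\perp$. We have $\Pi U_0=U_0$, $\|U_0\|_F=1$, and*
$$\|\Pi M_cU_0\|_F\ge\tfrac12\|c\|_2$$
*for every $c$ with at most $k+1$ nonzero entries.*

*Proof.* Put $K=k+1$, and let $\mathcal M$ consist of the $M_c$ with $c$ being $K$-sparse and $\|c\|_2\le1$. Then $\mathcal M\subset\sqrt K\operatorname{conv}(\pm\mathbb W)$. A volume bound on each support gives
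$$\log\mathcal N(u)\le K\log\big(N(1+2\sqrt K/u)\big).$$
By the matrix Khintchine inequality, a sum of $j$ Pauli matrices with random signs has expected norm $O(\sqrt{jn})$. Maurey's sampling argument therefore approximates each element of $\mathcal M$ within $u\le\sqrt K$ by $\sqrt K$ times an average of $O(Kn/u^2)$ signed Pauli matrices. Hence $\log\mathcal N(u)=O(Kn^2/u^2)$. Using the first bound for $u\le1$ and the second for $u>1$, we find that $\mathcal M$ has entropy integral $O(\sqrt K\,n^2)$.

Let $\Xi_0$ be a random $d\times d_0$ sign matrix. Apply Fact 1 to the matrices $(d_0d)^{-1/2}I_{d_0}\otimes M$ with $M\in\mathcal M$. Their entropy integral is $o(1)$. Together with Fact 2, this gives a choice of $\Xi_0$ that has least singular value at least $\sqrt d/2$ and satisfies $\|M\Xi_0\|_F^2\le2d_0d$ on $\mathcal M$.

Let $\mathcal V$ be the column space of $\Xi_0$. Then $\|M(I-\Pi)\|_F^2\le8d_0$ on $\mathcal M$. For $K$-sparse unit vectors $c$ it follows that
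$$\|\Pi M_c\Pi\|_F^2\ge d-16d_0\ge0.84\,d.$$

Now apply Fact 1 to the matrices $(Rd)^{-1/2}I_R\otimes\Pi M\Pi$, whose entropy integral is again $o(1)$. Some $d\times R$ sign matrix $\Xi$ satisfies $\|\Pi M_c\Pi\Xi\|_F^2\ge Rd/4$ for all these $c$. Since $\|\Pi\Xi\|_F^2\le Rd$, we may take $U_0=\Pi\Xi/\|\Pi\Xi\|_F$. ∎

Identify $\{x\in\mathbb C^{d\times R}:\Pi x=x\}$ isometrically with $\mathbb R^D$, where $D\le2N$. Put $\delta=1/N$. Draw $x$ from the density $\pi(x)\propto(1-\|x\|^2/\delta^2)_+^{2N}$, and set
$$\sigma=\frac{(U_0+x)(U_0+x)^\dagger}{\|U_0+x\|_F^2},\qquad z(x)=y(\sigma).$$
This is the random state of Theorem 2. For a function $F$ on $\mathbb R^N$, write $\mu[F]=\mathbb E\,F(z(x))$.

The next lemma says that any $k$ nonidentity entries of the table are smoothly distributed, even jointly with a noisy copy of the whole table.

**Lemma 2.** *Let $J\subset\mathbb W_*$ with $|J|\le k$, let $0<v\le1$, and let $\psi$ be a Borel function with $|\psi|\le1$. Put $F(y)=\mathbb E\,\psi(y+\sqrt v\,\xi,\,y_J)$. For $t>0$ and $1\le\ell\le N/2$,*
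$$\big|\mu[(I-H_t)^\ell F]\big|\le(tN^{13}/v)^\ell.$$

*Proof.* The expression inside the absolute value is the integral of $\psi$ against a finite signed measure. So it suffices to treat smooth, compactly supported $\psi$.

*Vector fields.* In real coordinates,
$$z_P(x)=\frac{(x_0+x)^{\mathsf T}Q_P(x_0+x)}{(x_0+x)^{\mathsf T}(x_0+x)},$$
where $\|x_0\|=1$ and $Q_P$ is real symmetric with norm at most $1$. This function is holomorphic and bounded by $4$ on the complex ball $\|x\|\le1/4$. By Cauchy's estimates, its gradient and Hessian have norm $O(1)$ on the ball of radius $1/8$.

The gradient at zero is $2\Pi(P-z_P(0)I)U_0$. Lemma 1, applied on the support $J\cup\{I\}$, shows that the Jacobian $z_J'(0)$ has a real right inverse $V$ with $\|V\|\le1$. For complex $x$ with $\|x\|\le2\delta$,
$$\|z_J'(x)-z_J'(0)\|=O(\sqrt N\delta)\le\tfrac12.$$
For $P\in J$, let $\mathbf 1_P$ be the coordinate vector and define
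$$X_P(x)=V\big(z_J'(x)V\big)^{-1}\mathbf 1_P.$$
These fields are holomorphic on that ball, have norm at most $2$, and satisfy $z_J'(x)X_P(x)=\mathbf 1_P$.

*Integration by parts.* Put $u=z(x)+\sqrt v\,\xi$. The pair $(x,u)$ has density $h(x,u)=\pi(x)\varphi_v(u-z(x))$. A partial derivative of $\psi$, evaluated at $(u,z_J(x))$, is the derivative of $\psi(u,z_J(x))$ along some $X_P$ or along a coordinate of $u$. So for any partial derivative $\partial^\beta$ of order $1\le j\le N$,
$$\big|\mathbb E\,(\partial^\beta\psi)(u,z_J(x))\big|\le\int|\mathcal L_1\cdots\mathcal L_jh|,$$
where each $\mathcal L_i$ has the form $h\mapsto-\operatorname{div}(hX)$ for one of these fields. No boundary terms arise, because $\pi\in C^{2N-1}$.

For $\|x\|<\delta$, continue $h$ holomorphically. Let $h^*(x,u)$ be the supremum of its modulus on the complex ball of radius $\varrho=\sqrt vN^{-3}$ around $(x,u)$. Apply Cauchy's estimate $j$ times, shrinking the radius by $\varrho/j$ each time. There are at most $3N$ variables, so
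$$|\mathcal L_1\cdots\mathcal L_jh|\le(6Nj/\varrho)^jh^*\le(6N^5/\sqrt v)^jh^*.$$

On such a ball, $x^{\mathsf T}x/\delta^2$ changes by at most $3N^{-2}$, and each coordinate of $u-z(x)$ changes by $O(\varrho)$. Integrating first over $u$, and then over $x$ by rescaling, gives
$$\int h^*\le\big(1+O(N^{-3})\big)^N(1+3N^{-2})^{2N+D/2}\le2.$$

*Conclusion.* Let $\Theta(a)=\mathbb E\,F(z(x)+a)$. A partial derivative of $\Theta$ of order $j$ is a sum of at most $2^j$ expectations of the above form, for a translate of $\psi$. It is therefore bounded by $(N^6/\sqrt v)^j$. Since $H_t-I=\frac12\int_0^tH_s\Delta\,ds$, where $\Delta$ is the Laplacian,
$$\big|(I-H_t)^\ell\Theta(0)\big|\le(tN/2)^\ell(N^6/\sqrt v)^{2\ell}\le(tN^{13}/v)^\ell.\qquad∎$$

### 4.2 Key lemmas

The induction needs a class of computations slightly larger than the class of online algorithms.

A *program of length $q$* is an online algorithm with $S$ bits and $q/B$ rounds that runs on an arbitrary table $y\in\mathbb R^N$. It may reject in any round, and it accepts or rejects at the end. Its *value* $f(y)$ is its acceptance probability. It *reads only $\Omega$* if its transitions ignore the values of labels outside $\Omega$. They may still depend on the labels themselves.

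A *$(\Lambda,v)$-test* is a function
$$F(y)=\mathbb E\,f_{\omega,u}(y),\qquad u=y+\sqrt v\,\xi,$$
where $\omega$ is a random variable independent of $\xi$ and the following conditions hold.

- Each $f_{\omega,u}$ is the value of a program of length $q\le\gamma N$ that depends measurably on $(\omega,u)$.
- This program reads only a set $\Omega_\omega\subset\mathbb W_*$.
- For some $p\le1$ with $pq\le\Lambda$, we have $\Pr(J\subset\Omega_\omega)\le p^{|J|}$ for all $J$.

We call $u$ the *hint*. Access to it costs no memory. The parameter $\Lambda$ bounds the expected number of exact values read. Let $\mathcal T(\Lambda,v)$ be the set of finite combinations $\sum a_iF_i$ of $(\Lambda,v)$-tests with $\sum|a_i|\le1$.

Two closure properties will be used.

(a) An average of translates of a test is a test with the same parameters, because the shift can be included in $\omega$. In particular, $H_s$ preserves $\mathcal T(\Lambda,v)$.

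(b) Two hints with independent noises of variances $v\ge v'$ can be generated from one hint of variance $v'/2$. Duplicate that hint, and in each coordinate add an independent Gaussian pair with covariance
$$\begin{pmatrix}v-v'/2&-v'/2\\-v'/2&v'/2\end{pmatrix}\succeq0.$$

We write $\mathsf P(\Lambda;A,b,\nu)$ for the following transfer principle: for all $v\in(0,1]$, $F\in\mathcal T(\Lambda,v)$ and $\eta\in[2^{-A},2^{-S}]$,
$$\sup_{s\ge vN^{-b}}\big|\mu[H_sF]\big|\le\eta\quad\Longrightarrow\quad|\mu[F]|\le\eta^{1-\nu}.$$
It remains true if $\Lambda$ or $A$ decreases, or if $\nu$ increases.

**Lemma 3.** *$\mathsf P(k/8;\,k,\,14,\,1/n)$ holds.*

*Proof.* For a single test, let $J$ be the set of sampled labels that lie in $\Omega_\omega$. Then
$$\Pr(|J|\ge k)\le\binom Nk(pq/N)^k\le(\mathrm e/8)^k\le2^{-k}.$$
Put $t=vN^{-14}$ and $\ell=\lceil\log(1/\eta)/(2n)\rceil\le k$. Condition on $\omega$ and the labels, and apply Lemma 2 whenever $|J|\le k$. This gives
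$$\big|\mu[(I-H_t)^\ell F]\big|\le N^{-\ell}+2^{\ell-k}\le(1+2^\ell)\eta.$$
By linearity, the same bound holds on $\mathcal T(k/8,v)$.

Now expand $(I-H_t)^\ell$. By hypothesis, the terms other than $\mu[F]$ total at most $(2^\ell-1)\eta$ in modulus. Therefore
$$|\mu[F]|\le2^{\ell+1}\eta\le4\eta^{1-1/(2n)}\le\eta^{1-1/n},$$
where the last step uses $\eta\le2^{-4n}$. ∎

Next we define the extrapolation. Given $u'\in\mathbb R^N$ and $v'>0$, let $\mathsf T_\lambda f(y)=\mathbb E\,f(\tilde y)$. Here, independently for each $P$, we set $\tilde y_P=y_P$ with probability $\lambda$, and $\tilde y_P=u'_P+\sqrt{v'}\,\xi''_P$ otherwise.

**Lemma 4.** *Let $\ell\ge1$, $0<\bar\lambda\le1$ and $\lambda_j=j\bar\lambda/\ell$. There are real numbers $c_0,\dots,c_\ell$ with $\sum|c_j|\le\Gamma:=(6/\bar\lambda)^\ell$ and the following property. Let $f$ be the value of a program of length at most $\gamma N$. Let $y$ be Gaussian with any mean and covariance $sI$, where $s\ge N^2v'/2$, and let $u'=y+\sqrt{v'}\,\xi'$. Then*
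$$e:=f(y)-\sum_jc_j\mathsf T_{\lambda_j}f(y)\quad\text{satisfies}\quad\mathbb E\,e^2\le2(1+\Gamma)^2\gamma^{\ell/2}.$$

*Proof.* Let $c_j$ be the Lagrange weights that evaluate a polynomial of degree $\ell$ at $1$ from its values at the $\lambda_j$. Then $\sum_jc_j\lambda_j^i=1$ for $0\le i\le\ell$. Also $|c_j|\le(\ell/\bar\lambda)^\ell/(j!(\ell-j)!)$, so $\sum|c_j|\le\Gamma$.

First consider a different law $\mathbb Q$ for $(y,u')$. Under $\mathbb Q$, the vector $u'$ has the stated Gaussian law of $y$, and $y=u'-\sqrt{v'}\,\xi'$ with $\xi'$ independent of $u'$. Given $u'$, the coordinates of $y$ are independent. Let $f=\sum_Jf^{=J}$ be the orthogonal Efron–Stein decomposition for this product measure [15, Chapter 8]. The operator $\mathsf T_\lambda$ multiplies $f^{=J}$ by $\lambda^{|J|}$.

Write $f=\mathbb E_{\mathbf a}f_{\mathbf a}$, where $\mathbf a$ is the sequence of sampled labels. The component $f_{\mathbf a}^{=J}$ vanishes unless every label of $J$ occurs in $\mathbf a$. This event has probability at most $\gamma^{|J|}$. By Cauchy–Schwarz,
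$$\|f^{=J}\|_2^2\le\gamma^{|J|}\,\mathbb E_{\mathbf a}\|f_{\mathbf a}^{=J}\|_2^2.$$
Summing gives $\sum_{|J|>\ell}\|f^{=J}\|_2^2\le\gamma^\ell$. The components with $|J|\le\ell$ cancel in $e$, so $\mathbb E_{\mathbb Q}e^2\le(1+\Gamma)^2\gamma^\ell$.

Let $\mathbb P$ be the law in the statement. The difference $w=u'-y$ has the same distribution under both laws. Given $w$, the two laws of $y$ are Gaussian with covariance $sI$, and their means differ by $w$. Hence
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=\mathbb E\exp(\|w\|_2^2/s)=(1-2v'/s)^{-N/2}\le4.$$
Since $|e|\le1+\Gamma$, we obtain
$$\mathbb E_{\mathbb P}e^2\le2(\mathbb E_{\mathbb Q}e^4)^{1/2}\le2(1+\Gamma)^2\gamma^{\ell/2}.\qquad∎$$

**Lemma 5.** *Let $m,M\ge2$ be integers with $(24mM)^{180m}\le1/\gamma$. Let $4mB\le\Lambda\le m\gamma N$, $b_1,b_2\ge0$ and $1/n\le\nu\le1/3$. Then*
$$\mathsf P(\Lambda/m;\,22A,\,b_1,\,\tfrac12)\quad\text{and}\quad\mathsf P(\Lambda/M;\,2A,\,b_2,\,\nu)$$
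*together imply $\mathsf P(\Lambda;\,A,\,b_1+b_2+3,\,3\nu)$.*

*Proof.* Fix $v\in(0,1]$ and $\eta\in[2^{-A},2^{-S}]$. Use Lemma 4 with
$$v'=vN^{-b_1-2},\qquad\bar\lambda=\frac1{4mM},\qquad\ell=\left\lceil\frac{44\log(1/\eta)}{\log(1/\gamma)}\right\rceil.$$
Since $\eta\le\gamma$, we have $\ell\le45\log(1/\eta)/\log(1/\gamma)$. With $\Gamma=(24mM)^\ell$, this gives
$$\gamma^{\ell/2}\le\eta^{22},\qquad2(1+\Gamma)^2\le\Gamma^{4m}\le\eta^{-1},\qquad4m\cdot2^{2S}\le\eta^{-3}.\tag{2}$$

We claim that for each $F\in\mathcal T(\Lambda,v)$ there is a function $G$ with
$$\eta G\in\mathcal T(\Lambda/M,\,v'/2),\qquad\big|\mu[H_s(F-G)]\big|\le\eta\quad\text{for all }s\ge0.\tag{3}$$
By linearity, it suffices to prove this for a single test $F$.

*Step 1: the approximation.* Divide the rounds into $4m$ consecutive, possibly empty, blocks of at most $q/(4m)+B$ samples each. For fixed $(\omega,u)$, let $K_i(y)$ be the transition matrix of block $i$, averaged over its labels. It is a substochastic matrix of order $2^S$, and
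$$f_{\omega,u}(y)=\iota^{\mathsf T}K_1(y)\cdots K_{4m}(y)\,o,$$
where $\iota$ is the initial distribution and $o$ has entries in $[0,1]$.

Introduce a second hint $u'=y+\sqrt{v'}\,\xi'$. Holding $(\omega,u)$ fixed, put $\widetilde K_i=\sum_jc_j\mathsf T_{\lambda_j}K_i$. Define
$$G(y)=\mathbb E_{\omega,u,u'}\,\iota^{\mathsf T}\widetilde K_1(y)\cdots\widetilde K_{4m}(y)\,o.$$

Expanding the product gives a combination of total weight at most $\Gamma^{4m}$. In each term, block $i$ keeps the exact values on an independent random set $\Omega_i$ of density at most $\bar\lambda$. It generates the other values from $u'$. The resulting program reads only $\Omega_\omega\cap\bigcup_i\Omega_i$. This set contains a given $J$ with probability at most $(p/M)^{|J|}$. Together with (b) and (2), this proves the first part of (3).

*Step 2: the error on noisy tables.* Let $f$ be an entry of some $K_i$, and let $e$ be the corresponding entry of $K_i-\widetilde K_i$. Put
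$$\mathcal E(y)=\mathbb E_{\omega,u,u'}\,e^2.$$
To evaluate $H_s\mathcal E$ at any point, we average over a Gaussian $y$ of covariance $sI$. Condition on $(\omega,u)$. Then $f$ is a fixed program value, and $y$ is Gaussian with covariance $\frac{sv}{s+v}I$. If $s\ge vN^{-b_1}$, this variance is at least $N^2v'/2$. Lemma 4 and (2) give
$$0\le H_s\mathcal E\le\eta^{21}\qquad\text{for }s\ge vN^{-b_1}.\tag{4}$$

*Step 3: the error on exact tables.* Expanding $e^2$ gives products $(\mathsf T_\lambda f)(\mathsf T_{\lambda'}f)$, where $\mathsf T_1f=f$, with total weight at most $(1+\Gamma)^2$. Substitute $u'=y+\sqrt{v'}\,\xi'$. A replaced coordinate then equals $y_P+\sqrt{v'}(\xi'_P+\xi''_P)$. So each product, averaged over $\xi'$, has the form
$$\mathbb E_{a,a'}\,f(y+a)f(y+a'),$$
where the joint law of $(a,a')$ does not depend on $y$, $u$ or $\omega$. This representation does not need $u'$ as a hint.

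For fixed $(a,a')$, the product is the value of a program that runs the block twice with fresh labels, and rejects unless both runs end in the required state. It uses $S$ bits and reads only $\Omega_\omega$. Its length $q'$ is at most $q/(2m)+2B$. The assumptions on $\Lambda$ give $q'\le\gamma N$ and $pq'\le\Lambda/m$. Hence $\eta\mathcal E\in\mathcal T(\Lambda/m,v)$.

For any $s\ge0$, apply the first hypothesis to $\eta H_s\mathcal E$, with $\eta^{22}$ in place of $\eta$. Its premise holds by (a) and (4). We obtain
$$\mu[H_s\mathcal E]\le\eta^{10}\qquad\text{for all }s\ge0.\tag{5}$$

In the maximum absolute row sum norm, $\|K_i\|\le1$ and $\|\widetilde K_i\|\le\Gamma$. Telescoping the product therefore gives
$$|F-G|\le\Gamma^{4m}\sum\mathbb E_{\omega,u,u'}|e|,$$
where the sum runs over all $4m\cdot2^{2S}$ entries. By Cauchy–Schwarz, (5) and (2),
$$\big|\mu[H_s(F-G)]\big|\le\eta^{-1}\eta^{-3}\eta^5=\eta.$$
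This proves (3).

*Step 4: the second hypothesis.* Suppose that $|\mu[H_sF]|\le\eta$ for all $s\ge vN^{-b_1-b_2-3}$. By (3), $|\mu[H_s(\eta G)]|\le2\eta^2$ for all $s\ge(v'/2)N^{-b_2}$. The second hypothesis yields
$$|\mu[G]|\le\eta^{-1}(2\eta^2)^{1-\nu}\le2\eta^{1-2\nu}.$$
Now use (3) with $s=0$. Since $\eta^\nu\le2^{-S/n}\le1/16$,
$$|\mu[F]|\le3\eta^{1-2\nu}\le\eta^{1-3\nu}.\qquad∎$$

### 4.3 Proof of Theorem 2

*Iterating Lemma 5.* Take $m=2^{\lceil36/\alpha\rceil}$ and $M=m^g$, where $g$ is the largest integer with $(24m^{g+1})^{180m}\le d^\alpha$. Put $\Lambda_j=m^jk/8$. Let $j_*$ be the least $j\ge0$ with $\Lambda_j\ge\gamma N$. For large $n$,
$$j_*\le\frac{2n}{\log m}\le\frac{\alpha n}{18},\qquad22^{j_*}\le d^{\alpha/4},\qquad\lceil j_*/g\rceil=O(m/\alpha).$$
With $j'=\max\{j-g,0\}$, define
$$A_j=\frac k{22^j},\qquad\nu_j=\frac{3^{\lceil j/g\rceil}}n,\qquad b_0=14,\qquad b_j=b_{j-1}+b_{j'}+3.$$
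For $j\le j_*$ we have $A_j\ge S$ and $\nu_j\le1/3$.

We claim that $\mathsf P(\Lambda_j;A_j,b_j,\nu_j)$ holds for all $j\le j_*$. Lemma 3 is the case $j=0$. For $1\le j\le j_*$ we have $4mB\le\Lambda_j\le m\gamma N$ and $\nu_j=3\nu_{j'}$. The statements for $j-1$ and $j'$ supply the two hypotheses of Lemma 5, which proves the claim.

The sequence $b_j$ is increasing, so summing its recursion gives $b_j+3\le(j+1)(b_{j'}+3)$. Therefore
$$b:=b_{j_*}\le17(j_*+1)^{\lceil j_*/g\rceil}\le n^{O(m/\alpha)}.$$
In particular, $\mathsf P(\gamma N;S,b,\frac12)$ holds.

*Removing the noise.* Assume $\rho\ne\rho'$, and fix a set of final memory states. Extend the algorithm arbitrarily to all real values. Let $F(y)$ be the probability that it ends in this set on the table $(1-\tau)y(\rho)+\tau y$, with the identity entry always replaced by $1$. By (1), $F$ is a $(\gamma N,1)$-test that ignores its hint.

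Let $w$ be the unit vector in the direction of $y(\rho')-y(\rho)$, and put
$$\Theta(\theta)=\mu[F(\cdot+\theta w)],\qquad\theta_*=\frac{(1-\tau)\sqrt d\,\|\rho-\rho'\|_F}\tau.$$
We must bound $|\Theta(\theta_*)-\Theta(0)|$.

Fix a real Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform $\int\chi(t)\mathrm e^{-it\zeta}dt$ equals $1$ on $[-1,1]$. Write $\chi_\beta(t)=\chi(t/\beta)/\beta$, and set $\beta=N^{-b/2-1}$. Define
$$F_\theta(y)=F(y+\theta w)-\int F\big(y+(\theta-t)w\big)\chi_\beta(t)\,dt.$$
Splitting $\chi$ into positive and negative parts and using (a), we get $F_\theta/(1+\|\chi\|_1)\in\mathcal T(\gamma N,1)$.

Let $s\ge N^{-b}$ and $\beta'=\beta/\sqrt s\le1/N$. Integrating the Gaussian noise along $w$ shows that
$$|H_sF_\theta|\le\|\varphi_1-\chi_{\beta'}*\varphi_1\|_{L^1(\mathbb R)}.$$
The function on the right has Fourier transform $(1-\hat\chi(\beta'\zeta))\mathrm e^{-\zeta^2/2}$, which vanishes for $|\zeta|\le N$. The inequality $\|f\|_1=O(\|\hat f\|_2+\|\hat f'\|_2)$ bounds its $L^1$ norm by $O(\mathrm e^{-N^2/4})\le2^{-S}$.

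The transfer principle now gives, for every $\theta$,
$$|\Theta(\theta)-(\chi_\beta*\Theta)(\theta)|=|\mu[F_\theta]|=O(2^{-S/2}).$$
Since $0\le\Theta\le1$, the function $\chi_\beta*\Theta$ has Lipschitz constant at most $\|\chi'\|_1/\beta$. Hence
$$|\Theta(\theta_*)-\Theta(0)|=O\big(N^{b/2+1}\theta_*+2^{-S/2}\big).$$
As $S\ge4n$, the theorem follows with $C_\alpha=O(m/\alpha)=2^{O(1/\alpha)}$. ∎

### 4.4 Proofs of Corollaries 1 and 2

For Corollary 1, let $\rho$ be maximally mixed on an $r$-dimensional subspace of $\mathcal V$. Rotate one basis vector of this subspace toward a direction in $\mathcal V$ orthogonal to the subspace. Choose the angle so that the resulting state $\rho'$ satisfies
$$\|\rho-\rho'\|_F=\delta_*:=\tau\,2^{-n^{C_\alpha}-3}.$$

Consider the two random states of Theorem 2. Their tail $E=\tau\sigma$ is supported on $\mathcal V^\perp$, and $(1-\tau)/r\ge4\tau$. So their best rank-$r$ approximations are $(1-\tau)\rho$ and $(1-\tau)\rho'$. Every such state lies within $\tau+\delta_*\le\lambda_r^\star/3$ of the fixed matrix $(1-\tau)\rho$.

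The two targets are at distance at least $4\delta_*/5$, so the balls of radius $\delta_*/4$ around them are disjoint. By Theorem 2, the two output laws have total variation distance at most $1/4$. The two success probabilities therefore sum to at most $5/4$. One of them is at most $5/8$, and this remains true for some fixed value of $\sigma$. This proves Corollary 1.

For Corollary 2, use the same construction with $\rho$ and $\rho'$ pure, $R=r-1$ and $\tau=1/2$. The nonzero eigenvalues of $\rho'-\rho$ are $\pm\delta_*/\sqrt2$. Let $\phi\in\mathcal V$ be a unit eigenvector for the positive one. The two fidelities do not depend on $\sigma$, and they differ by
$$\frac{\delta_*}{2\sqrt2}>2\cdot2^{-n^{C_\alpha}-7}.$$
The same two-point argument applies. ∎

### 4.5 Proof of Theorem 3

For (i), store the labels of Fact 3 and their values, rounded to accuracy $\epsilon/\mathrm{poly}(d)$. Output the rank-$r$ truncation of any state of rank at most $2R$ that is consistent with the rounded values. This state is within $\epsilon/\mathrm{poly}(d)$ of $\rho_\star$. Since $\lambda_r^\star-\lambda_{r+1}^\star\ge1/(2d)$, the Davis–Kahan theorem shows that truncation increases the error by at most a factor $\mathrm{poly}(d)$.

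For (ii), we first show how to compute $\rho_\star Y$ for a stored $d\times r$ matrix $Y$ with $\|Y\|\le2$. Let $K$ be the power of two in $[R/r,2R/r)$. Partition $\rho_\star$ into $K^2$ blocks $\rho_{ab}$ of order $d/K$, each of rank at most $2R$. By Fact 3, one fixed list of $O(rd\log^6d)$ Pauli observables $P_i$ determines every such block stably. Moreover,
$$\operatorname{Tr}(P_i\rho_{ab})=\operatorname{Tr}\big((|b\rangle\langle a|\otimes P_i)\rho_\star\big),$$
and $|b\rangle\langle a|$ is a combination of $K$ Pauli matrices $Q$ with coefficients of modulus $1/K$.

Process the blocks one at a time, with one counter and one flag for each $i$. For each $Q$, run an epoch of $\widetilde O(d^2)$ rounds. At the first appearance of $Q\otimes P_i$ in the epoch, add its value, times the coefficient of $Q$, to counter $i$. After the $K$ epochs, reconstruct the block, add its contribution to the product, and clear the counters. With $p$ digits per number, this computes $\rho_\star Y$ to error $\mathrm{poly}(d)2^{-p}$. It takes $K^3$ epochs and $\widetilde O(rdp)$ bits.

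Now run randomized subspace iteration [16] for $q=O(\log(d/\epsilon))$ steps, with $p=O(q\log d)$. Start from a complex Gaussian $d\times r$ matrix scaled to norm $1$. With probability at least $0.99$, its projection onto the leading eigenspace has least singular value at least $1/\mathrm{poly}(d)$.

After $q$ steps, this singular value is at least $(\lambda_r^\star)^q/\mathrm{poly}(d)$. The orthogonal component and all rounding errors have total norm at most $2(\lambda_r^\star/2)^q$. So the column space of the iterate is within angle $2^{-q}\mathrm{poly}(d)$ of the leading eigenspace. One more product gives the compression of $\rho_\star$ to this space, which is within $\epsilon$ of $\rho_r$.

There are $(q+1)K^3$ epochs. By a union bound, with probability at least $0.99$ every required label appears in its epoch. This proves (ii).

For (iii), replace each epoch by its list of $\widetilde O(rd)$ required observables. These lists do not depend on the data. ∎

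## References

[1] J.-F. Cai, Y. Jiao, Y. Li, X. Lu, J. Z. Yang, and J. You, "Online quantum state tomography via stochastic gradient descent," arXiv:2507.07601, 2025.

[2] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker, and J. Eisert, "Quantum state tomography via compressed sensing," *Physical Review Letters*, vol. 105, 150401, 2010.

[3] Y.-K. Liu, "Universal low-rank matrix recovery from Pauli measurements," in *NeurIPS*, 2011. arXiv:1103.2816.

[4] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *FOCS*, 2016.

[5] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," in *COLT*, 2015.

[6] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *STOC*, 2019. arXiv:1904.08544.

[7] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

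[8] R. Raz and W. Zhan, "The random-query model and the memory-bounded coupon collector," in *ITCS*, 2020.

[9] I. Dinur, "Time-space lower bounds for bounded-error computation in the random-query model," in *SODA*, 2024. ECCC TR23-084.

[10] M. Braverman, "Polylogarithmic independence fools AC⁰ circuits," *Journal of the ACM*, vol. 57, no. 5, 2010.

[11] M. A. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," in *FOCS*, 2018.

[12] O. Schramm and J. E. Steif, "Quantitative noise sensitivity and exceptional times for percolation," *Annals of Mathematics*, vol. 171, no. 2, 2010.

[13] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Communications on Pure and Applied Mathematics*, vol. 67, no. 11, 2014. arXiv:1207.0235.

[14] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

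[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, no. 2, 2011.
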